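# Optimal Sketches for Column-based Matrix Approximation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Fast Sketched Column-based Matrix Approximation (fSCMA) compresses $d$ sampled columns into $p$ random combinations, without consulting its $l$-dimensional side information. With enough samples, its worst-case squared spectral error on tall matrices is proportional to a loss factor $\kappa$ of the sketch. Random Gaussian and Count sketches typically have $\kappa=\Omega(d/p)$. The smallest loss of a CountSketch whose buckets and real weights are chosen from the side information is determined up to absolute constants in two regimes. For the worst side information, it is $\Theta(\min\{d/p,\,1+l/\log p\})$ when $2l\le p\le d$, and $\Theta(l)$ when $p=l<d$. For polynomial side information on arbitrary nodes and $p\ge2l$, the loss is $1+O(l^2/p^2)$, and this rate is sharp. For Gaussian side information, a lower bound covers every sketch computed by a small linear circuit. The upper bounds are existence results.**

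## I. Introduction

In some quantum chemistry computations, each column of a matrix is expensive, but its row space is approximately known. This leads to the model $M=QS+E$, where $S$ is known and only a few columns of $M$ are observed [2]. The fSCMA algorithm of Chae, Bac, Saleem, Sharada and Mitra [1] estimates the row space from $S$ and the column space from a random sketch of the observed columns. In its synthetic experiments, the sketch needs half or more of the sampled dimension to match the benchmarks.

Herein, we determine how far the sketching step can be improved. Since $S$ is known before any data are read, the sketch may depend on it. A dense sketch with $l$ columns is then lossless, but applying it amounts to the least-squares fit that fSCMA was designed to avoid. We therefore study the cheapest sketch in [1], the CountSketch [3], which adds each column to a single bucket, and we allow it real weights.

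Sketches drawn without knowledge of the subspace now have sharp analyses [4], [5]. Those results concern embedding distortion and least-squares or Frobenius error. Our loss is the squared secant of a largest principal angle, familiar from optimal recovery [7]. For it, a symmetric random sketch cannot beat order $d/p$.

The closest work with a known subspace is subset selection, where each bucket holds one column. Goreinov, Tyrtyshnikov and Zamarashkin [8] obtained loss $l(d-l)+1$ for $p=l$ and conjectured the bound $d$. Avron and Boutsidis [9] obtained $O(d/p)$ for $p\ge2l$. No selection beats $d/p$ when all leverage scores are equal, so every such guarantee grows with $d$. CountSketches with learned weights and positions appear in [10], [11], where the low-rank approximation objective is Frobenius error. We are not aware of earlier sharp spectral bounds for a CountSketch fitted to an arbitrary subspace. Table I summarizes the comparison.

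| Sketch | Side information | $p=l<d$ | $2l\le p\le d$ |
|---|---|---|---|
| Random Gaussian or Count | any | $\Omega(d/l)$ | $\Omega(d/p)$ |
| Best column subset | worst | $\Omega(d/l)$ | $\Theta(d/p)$ |
| Best weighted CountSketch | worst | $\Theta(l)$ | $\Theta(\min\{d/p,1+l/\log p\})$ |
| Best weighted CountSketch | polynomial | $O(l)$ | $1+O(l^2/p^2)$ |

TABLE I: Loss $\kappa$. The first row holds with probability at least $0.9$.

The contributions are the following.

- We prove matching bounds for the worst side information when $p\ge2l$ and when $p=l$. In particular, every $l$-dimensional subspace has squared cosine $\Omega(1/l)$ with the span of some $l$ disjointly supported vectors, whatever the ambient dimension.
- For $p\ge2l$, we characterize the optimal loss of each individual $S$ up to a constant.
- For polynomial and discrete cosine transform (DCT) side information, $2l$ buckets give constant loss on any nodes.
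- For Gaussian side information, a sketch with constant loss and $p\ll d$ needs nearly as many operations as a dense one.

## II. Problem Formulation

### A. Signal model

Let $M=QS+E\in\mathbb R^{n\times m}$, where $S\in\mathbb R^{l\times m}$ has rank $l<m$. Let $V_S$ be an orthonormal basis of its row space, and put
$$\eta=\|E(I-V_SV_S^{\mathsf T})\|.$$
The matrix $\Psi\in\{0,1\}^{m\times d}$ selects $d$ distinct columns, and $A=M\Psi$. For a sketch $R\in\mathbb R^{d\times p}$ and $\tilde A=AR$, fSCMA returns
$$\hat M=\tilde A\tilde A^\dagger A(V_S^{\mathsf T}\Psi)^\dagger V_S^{\mathsf T}.\tag{1}$$
We assume that $S\Psi$ has rank $l$. The extreme singular values of $V_S^{\mathsf T}\Psi$ are denoted by $\sigma_-\le\sigma_+$.

### B. Notation and Key Definitions

We write $\|\cdot\|$ for the spectral norm, $|\cdot|$ for the Euclidean norm, $e_j$ for coordinate vectors, and $P_R$ for the orthogonal projector onto the range of $R$. The letters $c,C$ denote positive absolute constants. All lines pass through the origin.

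Let $V\in\mathbb R^{d\times l}$ be an orthonormal basis of the row space of $S\Psi$. Its rows $v_i^{\mathsf T}$ satisfy $\sum_iv_iv_i^{\mathsf T}=I$.

**Definition 1** (Loss). *Put $W(R)=V^{\mathsf T}P_RV$. The loss of $R$ is $\kappa(R)=1/\lambda_{\min}(W(R))\in[1,\infty]$.*

**Definition 2** (Weighted CountSketch). *This is a real matrix with at most one nonzero in each row. Its buckets are the supports of its nonzero columns. The least loss with at most $p$ buckets is $\kappa_p(V)$.*

**Definition 3** (Polynomial side information). *The matrix $S$ is polynomial if, after an invertible row operation, its columns are $\rho_i(1,s_i,\dots,s_i^{l-1})^{\mathsf T}$ for some real $\rho_i,s_i$.*

This includes the DCT, because $\cos j\theta$ is a polynomial of degree $j$ in $\cos\theta$.

## III. Sketches Matched to the Side Information

**(i) Buckets as lines.** Designing a weighted CountSketch is a problem of approximating the $v_i$ by points on a few lines.

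**Lemma 1.** *If $\bar v_1,\dots,\bar v_d$ lie on $p$ lines, some weighted CountSketch $R$ with at most $p$ buckets satisfies*
$$I-W(R)\preceq\sum_i(v_i-\bar v_i)(v_i-\bar v_i)^{\mathsf T}.\tag{2}$$
*Conversely, for any such sketch, the rows of $P_RV$ lie on $p$ lines and give equality.*

*Proof.* A matrix has its rows on $p$ lines exactly when it equals $RY$ for such a sketch $R$. Moreover, $(V-RY)^{\mathsf T}(V-RY)\succeq V^{\mathsf T}(I-P_R)V$, with equality when $RY=P_RV$. ∎

**(ii) Oversampled sketches.** For $p\ge2l$, let $b(R)$ count the buckets, and maximize
$$4^{-b(R)}\,\lambda^{3p/4-l}\,\det(W(R)-\lambda I)\tag{3}$$
over all weighted CountSketches $R$ and $0\le\lambda\le\lambda_{\min}(W(R))$. The maximizer has at most $p$ buckets and loss within a constant of the optimum. Its analysis combines exchange arguments from experimental design [14], [15] with a spectral barrier [16].

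**(iii) Square sketches.** For $p=l$, no bucket can be spared for an exchange. We begin with $l$ single columns of maximal regularized volume. The remaining columns are then added to these buckets with weights that raise the small singular values.

## IV. Main Theorems and Analysis

### A. Main results

**Theorem 1.** *The following hold, with absolute implied constants.*

*(a) If $2l\le p\le d$, then*
$$\sup_V\kappa_p(V)=\Theta\left(\min\left\{\frac dp,\ 1+\frac l{\log p}\right\}\right).$$

*(b) If $l<d$, then $(l+1)/2\le\sup_V\kappa_l(V)\le Cl$.*

**Theorem 2.** *If $S$ is polynomial and $p\ge2l$, then $\kappa_p(V)\le1+C(l/p)^2$. For odd $l\ge3$ and $l\le p\le d/4$, some polynomial side information has $\kappa_p(V)\ge1+c(l/p)^2$.*

A *linear circuit* has inputs $x_1,\dots,x_d$, and each gate forms a real linear combination of two earlier values. It computes $R$ if $p$ of its values are the entries of $x^{\mathsf T}R$.

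**Theorem 3.** *Let $d\ge32l$, fix $\Psi$, and let $S$ have independent standard Gaussian entries. With probability at least $1-Ce^{-cd}$, every $R\in\mathbb R^{d\times p}$ computed with at most $N$ gates, where $N\ge d$, satisfies*
$$\kappa(R)\ge c\min\left\{\frac dp,\ \frac{dl}{N\log N}\right\}.$$
*The sketch may depend on $S$.*

The proofs are in the Appendix.

### B. Discussion

**Interpreting the loss.** The following proposition adapts standard worst-case arguments [7], [12] to the estimator (1).

**Proposition 1.** *If $\kappa=\kappa(R)<\infty$, then every $M$ satisfies*
$$\|M-\hat M\|\le(1+\sqrt{\kappa-1})\,\eta/\sigma_-.$$
*If $n\ge m$, the supremum of the error over matrices with a given $\eta>0$ is at least $\sqrt\kappa\,\eta/\sigma_+$.*

Let $\mu_s=(m/l)\max_i|V_S^{\mathsf T}e_i|^2$ and $l\ge2$. With $d\ge C\mu_sl\log l$ uniformly sampled columns, $\sigma_\pm^2\in[d/2m,\,3d/2m]$ with probability at least $1-2l^{-3}$ [13]. For $n\ge m$, the worst-case squared error is then $\Theta(\kappa\,\eta^2m/d)$.

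**Comparison with fSCMA.** If the law of $R$ is invariant under signed row permutations, then $\mathbb EP_R\preceq(p/d)I$ (see [6]). Since $1/\kappa\le\operatorname{tr}W(R)/l$, this gives $\mathbb E[1/\kappa]\le p/d$ for every $S$. The Gaussian and Count sketches of [1] have this symmetry.

After assuming that the sketch is well conditioned, [1] reports the squared error
$$O(n/d+m-l)\,\sigma_{l+1}^2(M)+O(m/d)\,\|E\|^2.$$
For polynomial $S$ and $p\ge2l$, Theorem 2 supplies a sketch for which, on the sampling event above,
$$\|M-\hat M\|^2\le\left(1+\frac{Cl}p\right)\frac{2m}d\,\eta^2\qquad\text{for all }M.$$
The term in $\sigma_{l+1}(M)$ disappears, and $M$ need not be incoherent.

**Time complexity.** Applying a weighted CountSketch takes $O(nd)$ operations. For Gaussian $S$, Theorem 3 shows that constant loss requires either $p=\Omega(d)$ or $\Omega(dl/\log d)$ gates per row.

For $2l\le p\le d$, Theorem 3 is tight up to its logarithm. Take the sketch $R_0$ of Theorem 1(a), with $p'=\min\{d,\max\{p,\lfloor N/l\rfloor\}\}$ buckets and unit columns. If $p'>p$, replace it by $R_0(R_0^{\mathsf T}V)$, which has $l$ columns and the same loss. This uses $O(N)$ gates and gives loss $O(d/p')$.

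## V. Proof Sketch and Key Lemmas

The oversampled results reduce a spectral problem to a clustering problem. Define
$$\tau_p(V)=\inf_{G\succ0}\ \max_{|u_1|=\dots=|u_p|=1}\ \frac{\sum_i\max_j\langle G^{1/2}v_i,u_j\rangle^2}{\operatorname{tr}G}.$$
This is the fraction of energy that $p$ lines capture in the least favorable Euclidean metric.

**Proposition 2.** *For every $V$ and $p\ge2l$, we have $1/\tau_p(V)\le\kappa_p(V)\le C/\tau_p(V)$.*

**Remark.** The lines in $\tau_p$ may depend on $G$. Proposition 2 says that one set of $p$ lines serves all metrics at once, at the cost of a constant factor. Random lines then give the logarithm in Theorem 1(a). Polynomial side information lies along a short curve in every metric, which leads to Theorem 2.

The square case uses two lemmas.

**Lemma 2.** *Let $N_j\succeq0$, with $N=\sum_jN_j\preceq I$ and $\operatorname{tr}N\le r$. There are weights $\omega_j\ge0$, at most $\lceil10^4r\rceil$ of them nonzero, with $\|\sum_j\omega_jN_j-N\|\le1/20$.*

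**Lemma 3.** *Let $a_i$ be fixed vectors, and let $z_i$ be independent, finitely supported random vectors with covariances $C_i$. Suppose that*
$$\Big\|\sum_i(\operatorname{tr}C_i)\,a_ia_i^{\mathsf T}\Big\|\le\sigma^2,\qquad\Big\|\sum_i|a_i|^2C_i\Big\|\le\sigma^2.$$
*Then some outcome satisfies $\|\sum_ia_i(z_i-\mathbb Ez_i)^{\mathsf T}\|\le4\sigma$.*

**Remark.** Lemma 2 is the argument of Batson, Spielman and Srivastava [16], combining its higher-rank [17] and stable-rank [18] forms. Lemma 3 is a rectangular, vector-valued form of a theorem of Kyng, Luh and Song [21]. Its proof follows the method of Marcus, Spielman and Srivastava [19] and Anari and Oveis Gharan [20].

## VI. Conclusions

Choosing the CountSketch from the side information makes its loss bounded independently of the number of sampled columns. With $2l$ buckets, the loss is constant for polynomial side information, while order $l/\log l$ can be unavoidable for general side information and large $d$.

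For $l<p<2l$ and large $d$, Theorem 1 determines the worst loss only within a factor $O(\log l)$. We have not optimized constants, and we claim no running time for designing the sketches.

## Appendix A: Prior Results

**(P1)** [22]. A 1-Lipschitz function of a standard Gaussian vector has variance at most 1, and exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. An $a\times b$ Gaussian matrix has expected norm at most $\sqrt a+\sqrt b$. If $a\ge b$, its singular values lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$.

**(P2)** Crofton's formula [23]. A smooth curve $\gamma$ on the unit sphere has length $\pi$ times the expected number of zeros of $\langle\gamma(\cdot),u\rangle$, where $u$ is uniform on the sphere.

**(P3)** [24]. A family of $K$ real polynomials of degree at most $D$ in $k$ variables has at most $(CKD)^k$ sign patterns.

**(P4)** [19], [25]. A real polynomial is *stable* if it does not vanish when all variables have positive imaginary part. If $B$ is symmetric and $B_j\succeq0$, then $\det(tI+B+\sum_jx_jB_j)$ is stable. The operator $1-\partial_u\partial_w$, and real affine substitutions with nonnegative linear coefficients, take a stable polynomial to a stable polynomial or to zero.

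**(P5)** Interlacing families [19, Sec. 4]. Let a monic polynomial of fixed degree depend on independent, finitely supported variables. Suppose its expectation is real-rooted under every product law on their supports. Then some outcome has largest root at most that of its expectation.

## Appendix B: Proof of Proposition 1

Write $\Psi^{\mathsf T}V_S=VK$, so the extreme singular values of $K$ are $\sigma_\pm$. Put $\Pi=V_SV_S^{\mathsf T}$, $E_\perp=M(I-\Pi)$ and $T=\Psi VK^{-\mathsf T}V_S^{\mathsf T}$. Then $\hat M=P_{\tilde A}MT$.

The matrix $T$ is a nontrivial projection with $V_S^{\mathsf T}T=V_S^{\mathsf T}$. Hence $\|I-T\|=\|T\|=1/\sigma_-$, and
$$\|M-MT\|=\|E_\perp(I-T)\|\le\eta/\sigma_-.$$
Let $X=P_RVW(R)^{-1}$. Then $V^{\mathsf T}X=I$, $\|X-V\|^2=\kappa-1$, and the columns of $AX$ lie in the range of $\tilde A$. Therefore
$$MT-\hat M=(I-P_{\tilde A})E_\perp\Psi(V-X)K^{-\mathsf T}V_S^{\mathsf T},$$
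which proves the upper bound.

For the lower bound, put $\theta=\lambda_{\min}(V_S^{\mathsf T}P_{\Psi R}V_S)\le\sigma_+^2/\kappa$. The error is always at least $\eta$, so assume $\theta<1$. For a corresponding eigenvector $x$, the vector $f=(I-P_{\Psi R})V_Sx$ satisfies $|(I-\Pi)f|^2=\theta|f|^2$.

Take $M=L\Pi+\eta(I-\Pi)$ and $y=M^{-1}f$, padding both with zero rows if $n>m$. Then $y^{\mathsf T}\tilde A=0$, so the error is at least $|f|/|y|$. This tends to $\eta/\sqrt\theta$ as $L\to\infty$. ∎

## Appendix C: Proof of Proposition 2

Given $G\succ0$, put $z_i=G^{1/2}v_i$ and $x(T)=\|\sum_{i\in T}z_iz_i^{\mathsf T}\|$. The maximal numerator in $\tau_p$ equals the maximum of $\sum_jx(T_j)$ over partitions into $p$ sets. It also equals the maximum of $\operatorname{tr}GW(R)$ over sketches with at most $p$ buckets. Since $\operatorname{tr}GW(R)\ge\operatorname{tr}G/\kappa(R)$, the first inequality follows.

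After normalizing columns, (3) is a continuous function on a compact set. It is positive at $R=I$, $\lambda=1/2$. Take a maximizer, and put $W=W(R)$ and $G=(W-\lambda I)^{-1}$. Stationarity in $\lambda$ gives
$$\lambda\operatorname{tr}G=3p/4-l\ge p/4,\qquad\operatorname{tr}GW=3p/4.\tag{4}$$

**Number of buckets.** Write $W=\sum_jb_jb_j^{\mathsf T}$, where the $b_j$ are the columns of $V^{\mathsf T}R$. If $b_j^{\mathsf T}Gb_j<3/4$, deleting bucket $j$ increases (3). By (4), there are therefore at most $p$ buckets.

**Moving one row.** Let $\bar v_i$ be the rows of $P_RV$. Put $\bar z_i=G^{1/2}\bar v_i$, $w_i=|\bar z_i|^2$ and $w(T)=\sum_{i\in T}w_i$. Then $\sum_iw_i=3p/4$.

Rescaling $\bar v_i$ needs no new line. Lemma 1 and stationarity thus give $\langle z_i-\bar z_i,\bar z_i\rangle=0$. Replacing $\bar v_i$ by $v_i$ needs one new line and multiplies the determinant by at least $1+|z_i-\bar z_i|^2$. This factor cannot exceed 4, so
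$$|z_i|^2\le3+w_i.\tag{5}$$

**Moving a set of rows.** We claim that $w(T)\le1/250$ implies $x(T)<9$. Otherwise, pass to a minimal subset with $x(T)\ge9$. By (5), it has $x(T)\le13$.

Let $Z,\bar Z$ have rows $z_i^{\mathsf T},\bar z_i^{\mathsf T}$ for $i\in T$, and let $u$ be a top unit eigenvector of $Z^{\mathsf T}Z$. For $i\in T$, replace $\bar z_i$ by $\langle z_i,u\rangle u$. Lemma 1 gives a sketch $R'$, with at most one more bucket, such that
$$G^{1/2}(W(R')-\lambda I)G^{1/2}\succeq I-N+x(T)uu^{\mathsf T},\qquad N=Z^{\mathsf T}\bar Z+\bar Z^{\mathsf T}Z-\bar Z^{\mathsf T}\bar Z.$$
Here $\operatorname{tr}N=w(T)$ and $\|N\|_F\le2\sqrt{x(T)w(T)}+w(T)<1/2$. The right side is positive definite, with determinant at least
$$e^{-\operatorname{tr}N-\|N\|_F^2}\left(1+\tfrac23x(T)\right)>4.$$
This contradicts maximality and proves the claim.

**Summation.** In an arbitrary set $T$, treat indices with $w_i>1/250$ individually by (5). The remaining set $T'$ splits into at most $1+500w(T')$ parts, each with $w\le1/250$. Subadditivity of $x$ gives $x(T)\le9+4500w(T)$.

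Summing over a partition into $p$ sets yields $\tau_p\operatorname{tr}G\le3384p$. By (4), $1/\kappa(R)\ge\lambda\ge\tau_p/13536$. ∎

## Appendix D: Proofs of Theorem 1(a) and Theorem 3

**Upper bound.** Lines through the $p$ longest vectors $G^{1/2}v_i$ give $\tau_p\ge p/d$.

Next take independent uniform unit vectors $u_j$. For a fixed unit vector $z$, we can write $\langle z,u_j\rangle^2=g_j^2/(g_j^2+\chi_j)$, where the $g_j$ are standard Gaussian, the $\chi_j$ are $\chi^2_{l-1}$ variables, and all are independent. With probability at least $1/2$, the largest $g_j^2$ is at least $c\log p$. Jensen's inequality in the corresponding $\chi_j$ gives
$$\mathbb E\max_j\langle z,u_j\rangle^2\ge\frac{c\log p}{l+\log p}.$$
This also bounds $\tau_p$ from below, and Proposition 2 applies.

**Lower bound.** The claim is trivial if $d<32l$, since $\kappa\ge1$. Otherwise, let $\Gamma=(S\Psi)^{\mathsf T}$ be Gaussian. By (P1), its singular values lie in $[\sqrt d/2,\,3\sqrt d/2]$ with probability at least $1-2e^{-d/32}$. On that event,
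$$\frac1{\kappa(R)}\le\frac{\|P_RV\|_F^2}l\le\frac{4\|P_R\Gamma\|_F^2}{dl}.\tag{6}$$
For buckets $T_j$, we have $\|P_R\Gamma\|_F\le(\sum_j\|\Gamma_{T_j}\|^2)^{1/2}$, where $\Gamma_T$ retains the rows in $T$. The right side is 1-Lipschitz and has mean at most $\sqrt{2d+3pl}$.

A union bound over the $p^d$ partitions shows that, except with probability $e^{-d}$, all weighted CountSketches satisfy $\|P_R\Gamma\|_F^2\le C(pl+d\log p)$. Substitution in (6) proves Theorem 1(a).

**Circuits.** Discard redundant outputs, so $R$ has full column rank and $p\le d$. There are at most $(2N)^{3N}$ wirings. For a fixed wiring, the entries of $R$ are polynomials of degree at most $N$ in $2N$ coefficients. The entries of $P_R$ are thus ratios of polynomials of degree at most $2pN$, with positive denominator $\det R^{\mathsf T}R$.

Compare every entry of $P_R$ with every multiple of $1/d$ in $[-1,1]$. The outcomes determine $P_R$ to within 1 in Frobenius norm. By (P3), there are at most $e^{CN\log N}$ outcomes in total. Choose one projector $P_0$ for each.

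By (P1) and a union bound, also over $p$ and $N\ge d$, all these projectors satisfy
$$\|P_0\Gamma\|_F\le\sqrt{pl}+C\sqrt{N\log N},$$
except with probability $e^{-d}$. Since $\|(P_R-P_0)\Gamma\|_F\le3\sqrt d/2$, (6) proves Theorem 3. ∎

## Appendix E: Proof of Theorem 2

For invertible $L$, normalize the curve $L(1,s,\dots,s^{l-1})^{\mathsf T}$ to the unit sphere. Each hyperplane through the origin meets it at most $l-1$ times, so (P2) bounds its length by $\pi l$. Cutting it into $q$ equal arcs shows:

(∗) *For every $G\succ0$, there are $q$ lines such that each nonzero $G^{1/2}v_i$ is within angle $\pi l/(2q)$ of one of them.*

Thus $\tau_p\ge1/2$ for $p\ge2l$. Proposition 2 proves the upper bound for $2l\le p\le364l$.

**Larger $p$.** Assume $\kappa_p(V)>1$, and write $\Delta=I-W(R)$. For $0\le b\le p$, let $y_b$ be the maximum of
$$\det(\nu I-\Delta)^{1/(2l)}/\nu$$
over sketches with at most $b$ buckets and $\nu>\|\Delta\|$. The maximum exists, because $\|\Delta\|$ is bounded away from zero.

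At a maximizer, $G=(\nu I-\Delta)^{-1}$ satisfies $\operatorname{tr}G=2l/\n\!u$; that is, $\nu\operatorname{tr}G=2l$. Consequently $\operatorname{tr}G\Delta=l$, and $\nu\le2$ because $\Delta\preceq I$. The AM–GM inequality and $\Delta\succeq0$ give
$$(2\nu)^{-1/2}\le y_b\le\nu^{-1/2}.\tag{7}$$

Let $r_i=G^{1/2}(v_i-\bar v_i)$ be the current residuals, so $\sum_i|r_i|^2=l$. Apply (∗) with $q=\lceil2\pi l/\sqrt\nu\rceil\le8l/\sqrt\nu$. The residuals $r_i'$ from those lines satisfy $\sum_i|r_i'|^2\le l/8$.

The indices with $|r_i'|^2\le|r_i|^2/4$ therefore carry at least $l/2$ of $\sum_i|r_i|^2$. Those assigned to some single line carry at least $x=\sqrt\nu/16$.

If one of them has $|r_i|^2\ge x$, give it its own line. This multiplies the determinant by at least $1+x$. Otherwise, choose a subset with total squared residual $t\in[x,2x]$ and move it to the new line. We use
$$\det(I+P-N)\ge(1+\operatorname{tr}P)(1-\operatorname{tr}N)\qquad(P,N\succeq0,\ \operatorname{tr}N<1).$$
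Positive definiteness is preserved, and the determinant grows by a factor of at least $(1+t)(1-t/4)\ge1+x/2$.

By Lemma 1 and (7), either case gives
$$y_{b+1}\ge y_b\left(1+\frac x{8l}\right)\ge y_b+\frac1{182l}.$$
At $b=p$, we obtain $\|\Delta\|\le(182l/p)^2$. Since $\kappa=1/(1-\|\Delta\|)$, the upper bound follows.

**Sharpness.** Take trigonometric polynomials of degree $(l-1)/2$ on $d$ equally spaced points of the circle, avoiding $\pi$. They satisfy Definition 3 with $s=\tan(\theta/2)$, and $|v_i|^2=l/d$.

For nodes at circular distance $\delta$, the squared sine of the angle between the rows is
$$1-\left(\frac{\sin(l\delta/2)}{l\sin(\delta/2)}\right)^2\ge c\min\{1,l^2\delta^2\}.$$
Put $\epsilon=c'l/p$, with $c'$ small. Each line is then within angle $\epsilon$ of at most $1+d/(4p)\le d/(2p)$ rows. Half of the rows are farther than this from all $p$ lines. Lemma 1 gives $\|\Delta\|\ge\operatorname{tr}\Delta/l\ge\frac12\sin^2\epsilon$. ∎

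## Appendix F: Proof of Theorem 1(b)

**Lower bound.** Assume $l\ge2$. Let $V$ span the orthogonal complement of $u=(1,\dots,1)/\sqrt{l+1}$ in $\mathbb R^{l+1}$, padded with zero rows. Deleting the zero rows cannot increase the loss.

With $l$ buckets on $l+1$ rows, either a row is unused or two rows share a bucket. Some unit vector $f$ with at most two nonzeros is therefore orthogonal to the range of $R$. Put $t=\langle f,u\rangle^2\le2/(l+1)$ and $v=f-\langle f,u\rangle u$. Then
$$|P_Rv|^2\le|v|^2-\langle v,f\rangle^2=t|v|^2,$$
so $\kappa(R)\ge(l+1)/2$.

For the upper bound, put $\epsilon=1/20$ and $\lambda=c_0/l$, where $c_0$ is a small absolute constant.

**Step 1: Initial columns.** Choose $l$ rows maximizing $\det(\lambda I+\sum_jv_jv_j^{\mathsf T})$, and number them $1,\dots,l$. After a rotation of $\mathbb R^l$, the matrix $B=[v_1,\dots,v_l]$ is symmetric and positive semidefinite. Set
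$$G=(\lambda I+B^2)^{-1},\qquad H=\lambda G,\qquad h=\operatorname{tr}H\le l.$$
If $h\le1/2$, then $B^2\succeq\lambda I$, and the selected rows suffice. Assume $h>1/2$. Below, $i$ ranges over $l+1,\dots,d$, and $j$ over $1,\dots,l$.

Exchanging rows $i$ and $j$ cannot increase the determinant, so
$$(1+v_i^{\mathsf T}Gv_i)(1-v_j^{\mathsf T}Gv_j)+(v_i^{\mathsf T}Gv_j)^2\le1.$$
Summing over $j$ gives $h\,v_i^{\mathsf T}Gv_i\le l$. Hence $x_i=H^{1/2}v_i$ satisfies
$$|x_i|^2\le c_0/h,\qquad\sum_ix_ix_i^{\mathsf T}\preceq H\preceq I.\tag{8}$$

Put $\Sigma=\sum_iv_iv_i^{\mathsf T}=I-B^2$ and $F=\lambda^{-1/2}B+\Sigma H$. On an eigenvector of $B$ with eigenvalue $t\sqrt\lambda$, the eigenvalue of $F$ is
$$t+\frac{1-\lambda t^2}{1+t^2}\ge\max\{t,1\},$$
using $\lambda t^2\le1$ and $\lambda\le1/2$. Thus $F^{-1}=H^{1/2}U=UH^{1/2}$, with $\|U\|\le\sqrt2$. The vectors $f_i=F^{-1}v_i$ satisfy $|f_i|^2\le2c_0/h$ and $\sum_if_if_i^{\mathsf T}\preceq2H$.

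**Step 2: Buckets to enlarge.** Define
$$y_j=H^{1/2}e_j,\qquad N_j=\frac h{2c_0}\sum_i\langle f_i,e_j\rangle^2x_ix_i^{\mathsf T}.$$
Then $\sum_jy_jy_j^{\mathsf T}=H$ and $\sum_jN_j\preceq H$. Apply Lemma 2 to $y_jy_j^{\mathsf T}\oplus N_j$, with $r=2h$. We obtain $D=\operatorname{diag}(\omega_j)\succeq0$, vanishing outside a nonempty set $J$ of size $q\le3\cdot10^4h$, such that
$$\|H^{1/2}(D-I)H^{1/2}\|\le\epsilon,\qquad\sum_i|D^{1/2}f_i|^2x_ix_i^{\mathsf T}\preceq\frac{4c_0}hI.\tag{9}$$
In particular, $\|D^{1/2}H^{1/2}\|^2\le2$ and $\omega_j|y_j|^2\le2$.

**Step 3: Assignment.** For each $i$ independently, choose $j\in J$ uniformly, and put
$$z_i=q\sqrt{\omega_j}\,\langle x_i,y_j\rangle e_j,\qquad a_i=\big(f_i,\ D^{1/2}f_i,\ \sqrt{c_0/h}\,e_i\big).$$
Then $\mathbb Ez_i=D^{1/2}H^{1/2}x_i$. By (8) and (9),
$$\mathbb E|z_i|^2\le\frac{2c_0q}h,\qquad\Big\|\sum_ia_ia_i^{\mathsf T}\Big\|\le7,\qquad\sum_i|a_i|^2x_ix_i^{\mathsf T}\preceq\frac{7c_0}hI.$$
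The matrix $\sum_i|a_i|^2\,\mathbb Ez_iz_i^{\mathsf T}$ is diagonal, with entries
$$q\,\omega_j\sum_i|a_i|^2\langle x_i,y_j\rangle^2\le14c_0q/h.$$
Lemma 3 therefore applies with $\sigma^2=14c_0q/h$. Choose $c_0$ so that $4\sigma\le\epsilon$, and fix the resulting outcome.

Let $Y=\sum_iv_i(z_i-\mathbb Ez_i)^{\mathsf T}$, and let $Z$ have rows $z_i^{\mathsf T}$. The three blocks of $a_i$ give
$$\|F^{-1}Y\|\le\epsilon,\qquad\|D^{1/2}F^{-1}Y\|\le\epsilon,\qquad\|Z-\mathbb EZ\|\le\epsilon\sqrt{h/c_0}.\tag{10}$$
Since $\|\mathbb EZ\|\le\sqrt2$ and $h\le l$, we also have $\sqrt\lambda\|Z\|\le1$.

**Step 4: Conditioning.** The matrix
$$R=\begin{bmatrix}I_l\\ \sqrt\lambda\,ZD^{1/2}\end{bmatrix}$$
is a weighted CountSketch of rank $l$. For $w\in\mathbb R^l$, put
$$b=\lambda^{-1/2}V^{\mathsf T}Rw,\qquad\zeta=D^{1/2}w,\qquad\xi=H^{1/2}(D-I)w.$$
Expanding the product gives
$$b=\lambda^{-1/2}Bw+\Sigma HDw+Y\zeta=Fw+\Sigma H^{1/2}\xi+Y\zeta.$$
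With $g=b-\Sigma H^{1/2}\xi$, this becomes $w=H^{1/2}Ug-F^{-1}Y\zeta$. Equations (9) and (10) imply
$$|w|\le\sqrt2|g|+\epsilon|\zeta|,\qquad|\zeta|\le2|g|+\epsilon|\zeta|,\qquad|\xi|\le\sqrt2\epsilon|g|+(1+\sqrt2)\epsilon|\zeta|.$$
Hence $|\xi|\le|g|/3$, so $|g|\le3|b|/2$. Also,
$$|Rw|^2\le|w|^2+|\zeta|^2\le7|g|^2\le16|b|^2.$$
The ranges of $V$ and $R$ have equal dimension. Therefore
$$\kappa(R)=\max_{w\ne0}\frac{|Rw|^2}{|V^{\mathsf T}Rw|^2}\le\frac{16l}{c_0}.\qquad∎$$

## Appendix G: Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** Discard zero matrices, restrict to the range of $N$, and put $X_j=N^{-1/2}N_jN^{-1/2}$. Let $\epsilon=1/100$ and $\beta=1/(1-3\epsilon)$.

We maintain $U,L\succ0$ with $\operatorname{tr}U^{-1},\operatorname{tr}L^{-1}\le\epsilon$, starting from $U=L=(r/\epsilon)N^{-1}$. Put $U_1=U+\beta I$, $L_1=L-I\succ0$, and
$$u_j=\frac{\operatorname{tr}U_1^{-2}X_j}{\beta\operatorname{tr}U_1^{-2}}+\operatorname{tr}U_1^{-1}X_j,\qquad\ell_j=\frac{\operatorname{tr}L_1^{-2}X_j}{\operatorname{tr}L_1^{-2}}-\operatorname{tr}L_1^{-1}X_j.$$
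Since $\sum_jX_j=I$, we have $\sum_ju_j\le1-2\epsilon\le\sum_j\ell_j$. Choose $j$ with $u_j\le\ell_j$, and put $s=1/u_j$. Then $U_1-sX_j\succ0$, and Woodbury's identity gives
$$\operatorname{tr}(U_1-sX_j)^{-1}\le\operatorname{tr}U_1^{-1}+\beta\operatorname{tr}U_1^{-2}\le\operatorname{tr}U^{-1},$$
$$\operatorname{tr}(L_1+sX_j)^{-1}\le\operatorname{tr}L_1^{-1}-\operatorname{tr}L_1^{-2}\le\operatorname{tr}L^{-1}.$$
Continue with $U_1-sX_j$ and $L_1+sX_j$. After $k=\lceil r/\epsilon^2\rceil$ steps, the sum of the chosen matrices $sN_j$ lies between $kN-(r/\epsilon)I$ and $k\beta N+(r/\epsilon)I$. Dividing by $k$ leaves error at most $\epsilon+\beta-1<1/20$. ∎

**Proof of Lemma 3.** Center the $z_i$, discard indices with $a_i=0$ or $C_i=0$, and scale so that $\sigma=1$. Embed the $a_i$ and $z_i$ in complementary coordinate blocks. With $\Delta_i=a_iz_i^{\mathsf T}+z_ia_i^{\mathsf T}$, the required norm is $\lambda_{\max}(\sum_i\Delta_i)$.

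For invertible symmetric $B$,
$$\frac{\det(B-\Delta_i)}{\det B}=(1-a_i^{\mathsf T}B^{-1}z_i)^2-(a_i^{\mathsf T}B^{-1}a_i)(z_i^{\mathsf T}B^{-1}z_i).$$
Taking expectations successively gives
$$\mathbb E\det\Big(tI-\sum_i\Delta_i\Big)=\prod_i(1-\partial_{u_i}\partial_{w_i})\det\Big(tI+\sum_iu_ia_ia_i^{\mathsf T}+\sum_iw_iC_i\Big)\Big|_{u=w=0}.\tag{11}$$
Under any other product law, the covariances change and the means add a constant symmetric matrix. By (P4), all these expectations are real-rooted. By (P5), it suffices to bound the largest root of (11).

Call $\xi$ *above the roots* of a stable polynomial $g$ if $g>0$ at every point coordinatewise at least $\xi$. Write $\Phi_j^g=\partial_j\log g$, and let $\phi=\Phi_j^g$ for any coordinate $j$.

For a direction $e\ge0$, stability implies that $s\mapsto\phi(\xi+se)$ maps the upper half-plane into the closed lower half-plane. It therefore has the form
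$$c-c's+\sum_k\frac{c_k}{s-s_k},\qquad c',c_k\ge0,$$
where $c$ is real and the $s_k<0$ are roots of $g(\xi+se)$. Thus $\phi$ is nonincreasing and convex in nonnegative directions. For a coordinate direction $u$, we have $\max_k|s_k|^{-1}\le\Phi_u^g$, and hence
$$\phi_{uu}\le2\Phi_u^g|\phi_u|.\tag{12}$$

Suppose $\Phi_u^g(\xi)\le\alpha$ and $\Phi_w^g(\xi)\le\beta$, with $\alpha,\beta>0$ and $\alpha\beta\le1/4$. Write $\tilde g=(1-\partial_u\partial_w)g=(1-\psi)g$. At and above $\xi$,
$$\psi=\Phi_u^g\Phi_w^g+\partial_u\Phi_w^g\le1/4,$$
so $\xi$ is also above the roots of $\tilde g$.

Convexity in the direction $\beta e_u+\alpha e_w$, together with (12), gives $-\phi_{uw}\le\beta|\phi_u|+\alpha|\phi_w|$. Consequently,
$$\Phi_j^{\tilde g}=\phi-\frac{\phi_u\Phi_w^g+\phi_w\Phi_u^g+\phi_{uw}}{1-\psi}\le\phi+\tfrac83(\beta|\phi_u|+\alpha|\phi_w|).$$
Evaluate this at $\xi'=\xi+3\beta e_u+3\alpha e_w$. Convexity yields $\Phi_j^{\tilde g}(\xi')\le\Phi_j^g(\xi)$ for every $j$.

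Now start from
$$t=7/2,\qquad u_i=-\tfrac32\operatorname{tr}C_i,\qquad w_i=-\tfrac32|a_i|^2.$$
The matrix on the right of (11) is at least $2I$ there. The preceding step applies to each pair $(u_i,w_i)$ in turn, with $\alpha=|a_i|^2/2$ and $\beta=\operatorname{tr}C_i/2$. The hypothesis of the lemma gives $\alpha\beta\le1/4$. These steps move all $u_i,w_i$ to zero, so every root of (11) is less than $7/2$. ∎
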